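# The Price of Smoothness for Independent Agents: A Square-Root Law and Stationary Policies That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz regularization in multi-agent reinforcement learning (MARL) is motivated by the existence of smooth, nearly optimal policies in smooth environments. The known construction is a softmax over joint actions, which agents that act independently generally cannot execute. We determine what smoothness costs such agents. Let $H$ be the effective horizon, $\mathcal A$ the joint action set, and $L_Q$ the standard Lipschitz bound on the Q-function. For a small loss $\alpha$, stationary independent policies need Lipschitz constant $\Theta(HL_Q\log|\mathcal A|/\alpha^2)$, whereas $O(L_Q\log|\mathcal A|/\alpha)$ suffices for a central controller. When each agent's observation is perturbed separately by at most a small $\delta$, the optimal worst-case loss is $\Theta(\sqrt{HL_Q\delta\log|\mathcal A|})$. Smooth stationary policies attain this rate, and memory and secret shared randomness cannot improve it. The upper bounds do not depend on the dimension and need no density, coverage or action-gap assumption. They rest on an isolation theorem: a bonus for predictable actions makes an optimal policy avoid its own decision boundaries.

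## 1 Introduction

A team trained on exact states is usually deployed with imperfect sensors. A common defense is to make each agent's policy vary slowly with its input. Bukharin et al. [1] give this defense a theoretical basis in their work on ERNIE. They show that Lipschitz rewards and transitions make every Q-function Lipschitz. A softmax of the optimal Q-function is then smooth and nearly optimal, and its smoothness limits the damage from observation errors.

They pass to MARL by treating the team as one agent with a joint action. However, ERNIE regularizes one policy per agent, and the agents choose their actions separately. The distinction matters near a decision boundary. A central controller can mix "both turn left" with "both turn right" at almost no cost when the two plans have similar values. Independent agents that move continuously between these plans must sometimes turn in opposite directions.

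We therefore ask: *how smooth, and how robust, can a nearly optimal policy be when the agents act independently?*

**Theory.** A team has two ways to lose reward. It can keep a plan after the plan stops being optimal, or it can switch and risk miscoordination near the switch. Balancing these losses gives a square-root law. We prove a lower bound that applies to teams with memory and shared randomness, and we match it with smooth independent policies.

**Method.** If the policy may change at every step, the upper bound follows from a classical device: randomly shift the decision boundaries, so that the current state is unlikely to be near one. For stationary policies, which are what ERNIE trains, this argument breaks down. Earlier actions reveal the shift, and the dynamics may then steer the state toward the shifted boundary. Moving the boundary again changes the state distribution again. We resolve this circularity by choosing the policy that maximizes reward minus a conditional entropy. If that policy often came near a tie, reversing a decision there would raise the objective.

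**Contributions.** We obtain (1) the minimax loss of a team under separate observation attacks, up to a universal constant; (2) stationary smooth policies that attain it for small perturbations, and hence the optimal Lipschitz constant at high accuracy; and (3) a dimension-free isolation theorem for Markov decision processes (MDPs). For larger perturbations, our stationary bound has an extra factor of about $\sqrt H$.

## 2 Background

$\bullet$ **Cooperative Markov Games.** There are $N\ge2$ agents with $m\ge2$ actions each, so $|\mathcal A|=m^N$. The state space $\mathcal S$ is a Borel subset of $\mathbb R^d$ with an arbitrary norm. The common reward is $r(s,a)\in[0,1]$, the transition kernel is $P$, and the initial distribution is $\rho$. We take $\gamma\in[1/2,1)$ and set $H=1/(1-\gamma)$.

A *joint policy* is any randomized, history-dependent rule that selects joint actions from true states. Its normalized value is
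$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),$$
and $J^*=\sup_\pi J(\pi)$. The optimal value functions $V^*,Q^*$ are unnormalized. For any bounded Borel reward, the Bellman equation has a unique bounded Borel solution, and telescoping gives
$$J^*-J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V^*(s_t)-Q^*(s_t,a_t)\big].\tag{1}$$

$\bullet$ **Robust RL and MARL.** Zhang et al. [2] introduced state-adversarial MDPs. Han et al. [3] study teams whose members receive separately perturbed copies of the state, which is our attack model. They prove that a policy maximizing worst-case expected value exists in finite games, while a policy optimal at every state need not exist. We quantify how much value is lost. Li et al. [4] show that the Bellman optimal policy is optimally robust under the assumption that perturbations never change the optimal action. Our question concerns the states that this assumption excludes.

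$\bullet$ **Smooth Selection and Isolation.** The tradeoff between accuracy and smoothness for a single randomized choice is understood through the exponential mechanism [5] and the lower bounds of Epasto et al. [6]. Exponential perturbations that stabilize a maximizer appear in online learning [7] and graph decomposition [8].

Following the isolation lemma [9], random reward perturbations have been used to create action gaps in finite MDPs and games [10, 11]. Those perturbations are independent across states. They do not preserve smoothness, and their guarantees weaken as the number of states grows. In continuous spaces, action-gap conditions are commonly imposed as assumptions [12]. Theorem 5 constructs a nearly optimal policy that satisfies such a condition along its own trajectory.

## 3 From Independent Actions to a Square-Root Law

We use the notion of a smooth environment from [1], and measure policy smoothness agent by agent.

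**Definition 1.** Let $L_r,L_P>0$. The environment is *$(L_r,L_P)$-smooth* if, for all $s,s',a$,
$$|r(s,a)-r(s',a)|\le L_r\|s-s'\|,\qquad \|P(\cdot|s,a)-P(\cdot|s',a)\|_1\le L_P\|s-s'\|.$$
In a *product policy*, each agent $i$ independently draws its action from $\pi_t^i(\cdot|o)$, where $o$ is its current observation. The policy is *$L$-smooth* if $\|\pi_t^i(\cdot|o)-\pi_t^i(\cdot|o')\|_1\le L\|o-o'\|$ for all $i,t,o,o'$. It is *stationary* if it does not depend on $t$.

**Definition 2.** A *$\delta$-attack* shows each agent an observation $o_t^i\in\mathcal S$ with $\|o_t^i-s_t\|\le\delta$. It may be adaptive and randomized. We write $J_\delta$ for the infimum of the value over such attacks. In a *decentralized protocol*, agent $i$ may use $o_t^i$, a shared random seed, and all true states, observations and actions from before time $t$.

Write $\operatorname{osc}v=\sup v-\inf v$. Smoothness implies that
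$$s\mapsto\int v\,dP(\cdot|s,a)\quad\text{is }(L_P\operatorname{osc}v)\text{-Lipschitz for every bounded Borel }v.\tag{2}$$
In particular, as shown in [1], $Q^*(\cdot,a)$ is Lipschitz with constant $L_Q=L_r+\gamma HL_P$. Our results are expressed through
$$\varepsilon:=\sqrt{HL_Q\,\delta\log|\mathcal A|}.$$
We assume $0<\varepsilon\le1$, since every loss is at most one. The letters $c,C$ denote positive universal constants. Proofs are in Appendix A.

$\bullet$ **The cost of acting separately.** Consider first a central controller with one perturbed observation. By (1), acting greedily on that observation loses at most $2L_Q\delta$. Without an attack, a softmax at temperature $\lambda$ is $(2L_Q/\lambda)$-smooth and loses at most $\lambda\log|\mathcal A|$ [5, 6]. These losses are linear in $\delta$ and in $1/L$. Neither rate is possible for a team.

**Theorem 1.** *For all $N,m,\gamma,L_r,L_P,\delta$ as above, there is a finite $(L_r,L_P)$-smooth environment in which*

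*(a) every decentralized protocol has $J^*-J_\delta\ge c\varepsilon$;*

*(b) every $\frac1{2\delta}$-smooth product policy has $J^*-J\ge c\varepsilon$, even without an attack.*

The attack in (a) is fixed in advance. It needs no knowledge of the protocol or its seed.

$\bullet$ **Matching the bound with a clock.** The perturbation device of [7, 8] shows that Theorem 1 is tight.

**Proposition 2.** *Every $(L_r,L_P)$-smooth environment has a time-dependent $(2/\delta)$-smooth product policy with $J^*-J_\delta\le6\varepsilon$.*

Thus the minimax loss is $\Theta(\varepsilon)$ throughout $0<\varepsilon\le1$, and a smooth policy attains it.

$\bullet$ **Existence of smooth stationary policies.** Our main result removes the clock.

**Theorem 3.** *Every $(L_r,L_P)$-smooth environment has a stationary $(2/\delta)$-smooth product policy $\pi$ with*
$$J^*-J_\delta(\pi)\le C\varepsilon\cdot\min\left\{1+\varepsilon\Big(1+\frac{|\mathcal A|}{H}\Big)\log\frac H\varepsilon,\ \ \sqrt{H\log(H\log|\mathcal A|)}\right\}.$$

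The first term in the minimum tends to one as $\delta\to0$, so it matches Theorem 1 in every parameter. The second keeps the bound polynomial in the number of agents for every $\delta$.

Since $J_\delta\le J$, these results also identify the best Lipschitz constant. Suppose $\alpha\le c$ and $\alpha(1+|\mathcal A|/H)\log(H/\alpha)\le1$. Apply Theorems 1(b) and 3 with $\varepsilon$ equal to suitable constant multiples of $\alpha$. The least $L$ for which every smooth environment has a stationary $L$-smooth product policy of loss at most $\alpha$ is then
$$L=\Theta\!\left(\frac{HL_Q\log|\mathcal A|}{\alpha^2}\right).\tag{3}$$
This exceeds the constant of the joint softmax by a factor of order $H/\alpha$.

**Remark 1 (The initial distribution is needed).** The joint softmax is nearly optimal from all states at once. Continuous product policies cannot guarantee this. Take two agents with actions $\{0,1\}$ and states $x\in[0,\omega]$. Let
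$$r(x,(0,0))=\min\{1,2-2x/\omega\},\qquad r(x,(1,1))=\min\{1,2x/\omega\},$$
and let mismatched actions earn zero. With probability $r(x,a)$, move to a distant absorbing state of reward one. Otherwise move to a distant absorbing state of reward zero. This environment is smooth for large $\omega$, and $V^*(x)=H$.

Suppose the first agent's probability $p(x)$ of playing $1$ is continuous. Then $p(0)\ge1/2$, or $p(\omega)\le1/2$, or $p(x)=1/2$ for some $x$. In each case the value at that state is at most $H/2$.

## 4 Method

We first reduce smoothness and robustness to keeping the trajectory away from near ties. We then construct a policy that does so.

### 4.1 Robust Policies from Action Gaps

Let $Q_t(s,a)$ be scores that are $K$-Lipschitz in $s$. Let $f_t(s)$ be the maximizing joint action, with ties broken in a fixed order. Let $G_t(s)$ be the difference between the largest and second largest scores. Define
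$$\pi_t^i(\cdot|o)=\chi_t(o)\,\mathbf 1_{f_t^i(o)}+(1-\chi_t(o))\,\mathrm{Unif},\qquad \chi_t=\min\Big\{1,\frac{G_t}{2K\delta}\Big\},\tag{4}$$
and let $\tau_w=\inf\{t:G_t(s_t)\le w\}$, with $\gamma^\infty=0$.

**Lemma 4.** *The policy (4) is $(2/\delta)$-smooth, and $J_\delta(\pi)\ge J(f)-\mathbb E_f[\gamma^{\tau_{4K\delta}}]$.*

The expectation concerns the greedy policy $f$ with no attack. To prove Theorem 3, we therefore need one Lipschitz score whose greedy policy earns high reward and rarely meets a small gap.

### 4.2 Creating Action Gaps with a Potential

Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Set $X=s_T$ and $U=a_T$, so that $J(\pi)=\mathbb E_\pi r(X,U)$. A *label* is a random variable $Y$ drawn from a fixed kernel $\Lambda(\cdot|X)$ using fresh randomness. The *$\eta$-mixture* of joint policies $\pi_0,\pi_1$ draws $B\sim\mathrm{Bernoulli}(\eta)$ once and runs $\pi_B$.

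**Definition 3.** A function $\Phi$ from joint policies to $[0,R]$ is an *$(R,M,\ell,\theta)$-potential* if there is a label with the following property. For every joint policy $\bar\pi$, there is a bounded Borel bonus $h(s,a)=h_1(s,a)+h_2(s)$ such that:

- **(P1)** $\operatorname{osc}h\le M$, and each $h_1(\cdot,a)$ is $\ell$-Lipschitz.
- **(P2)** $D(\pi):=\Phi(\pi)-\mathbb E_\pi h(X,U)$ is nonnegative for every $\pi$, and $D(\bar\pi)\le\theta$.
- **(P3)** In every $\eta$-mixture, the conditional mutual informations satisfy
$$\max\{I(B;U|Y),\,I(B;X|Y)\}\le(1-\eta)D(\pi_0)+\eta D(\pi_1).$$

One can read $h$ as an approximate gradient of $\Phi$, and (P3) as a curvature condition.

**Theorem 5 (Isolation).** *Suppose a smooth environment has an $(R,M,\ell,\theta)$-potential, and let $\lambda>0$. There is a time-independent score with Lipschitz constant*
$$K=L_Q+\lambda(\ell+\gamma HL_PM)$$
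*whose greedy policy $f$ satisfies, for every $w>0$,*
$$J^*-J(f)\le\lambda(R+2\theta),\qquad \mathbb E_f[\gamma^{\tau_w}]\le H\Big(\frac{64w}{\lambda}+16\,\theta^{1/3}\Big).$$

The proof nearly maximizes $J+\lambda\Phi$ and adds the corresponding bonus to the reward. It is inspired by the classical fact that a farthest point of a Euclidean convex body is strongly exposed. The difficulty is that one changed action can be masked by the resulting change in future states. Condition (P3) controls both effects.

### 4.3 Rewarding Predictability

The usual entropy regularizer on occupancy measures is the conditional entropy of $U$ given $X$ [13]. It vanishes for every deterministic stationary policy, and its gradient need not be Lipschitz.

We condition instead on *one simulated next state for each action*. The law of this label is Lipschitz in the state, which makes the bonus Lipschitz. Together with the action, the label also reproduces the dynamics, which yields (P3) by data processing.

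**Lemma 6.** *Let $0<\theta\le1$. Let $Y=(Y_a)_{a\in\mathcal A}$, where the $Y_a\sim P(\cdot|X,a)$ are independent given $X$. Then*
$$\Phi(\pi)=\log|\mathcal A|-\operatorname{Ent}_\pi(U|Y)$$
*is a potential with $R=\log|\mathcal A|$, $M=\log(2|\mathcal A|/\theta)$ and $\ell=M|\mathcal A|L_P$.*

A second potential avoids the factor $|\mathcal A|$ at the cost of a larger range.

**Lemma 7.** *For $0<\theta\le1$, there is a potential with $R=H\log|\mathcal A|$, $\ell=0$ and $M\le CR\log(R/\theta)$.*

**Remark 2 (Noise before the action).** Suppose the next state is a function of the action and one random variable whose law is $L_P$-Lipschitz in $s$. An example is $s'=F(s+\xi,a)$ with suitably smooth noise $\xi$. Using that variable as the label, the proof of Lemma 6 gives $\ell=ML_P$. The factor $1+|\mathcal A|/H$ in Theorem 3 can then be deleted.

## 5 Discussion

The results support Lipschitz regularization for teams: at small attack radii, no decentralized protocol improves on smooth stationary policies by more than a constant factor in the worst case. The policies that achieve this differ from a softmax. They are deterministic outside thin boundary regions, and they are selected by penalizing entropy.

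There are three limitations. The construction uses a global maximization and gives no efficient algorithm. The lower bound uses the sup norm in dimension $m^{N-1}$, so the factor $\log|\mathcal A|$ may improve in restricted geometries. Finally, we do not know whether stationary policies attain $O(\varepsilon)$ when $\varepsilon(1+|\mathcal A|/H)\log(H/\varepsilon)$ is large.

## A Proofs

### Proof of Theorem 1

**The environment.** Identify each agent's actions with $\mathbb Z_m$, and let
$$\mathcal C=\Big\{a\in\mathcal A:\sum_i a^i=0\Big\}.$$
Then $|\mathcal C|\ge2$ and $\log|\mathcal C|\ge\frac12\log|\mathcal A|$. Given the other agents' actions, exactly one action of agent $i$ puts the joint action in $\mathcal C$. This implies:

> $(*)$ If $a\ne a'$, and each agent copies its coordinate from $a$ or $a'$ by an independent fair coin, the result lies outside $\mathcal C$ with probability at least $1/2$.

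Set $n=\lceil H\log|\mathcal A|/\varepsilon\rceil$ and $q=|\mathcal C|^{-1/n}$. Since $\log|\mathcal C|\le n\le2H\log|\mathcal A|/\varepsilon$,
$$\varepsilon\le L_Qn\delta\le2\varepsilon,\qquad 1-q\ge\frac{\log|\mathcal C|}{2n}\ge\frac{\varepsilon}{8H}.\tag{5}$$

The live states are the points $\delta x$ with $x\in\{0,\dots,n\}^{\mathcal C}$, under the sup norm. We refer to them by $x$. Add an absorbing state $\dagger$ of reward zero, at distance at least $\max\{1/L_r,2/L_P\}$ from them. Under $\rho$, the coordinates of $x$ are independent, with $\Pr(x_a\ge j)=q^j$ for $0\le j\le n$. Put $x_a=0$ for $a\notin\mathcal C$, and define
$$g(x,a)=\delta\big(\max_b x_b-x_a\big)\in[0,n\delta].$$

An action $a\in\mathcal C$ earns $1-L_rg(x,a)/2$. It leads to $\dagger$ with probability $L_Pg(x,a)/4$, and otherwise to a fresh sample from $\rho$. An action outside $\mathcal C$ earns zero and leads to $\dagger$. These rewards and probabilities lie in $[0,1]$, by (5) and $L_r,L_P\le L_Q$. Since $g$ is $2$-Lipschitz in the state, the environment is $(L_r,L_P)$-smooth.

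At live states $V^*=H$, so $J^*=1$. Moreover,
$$V^*(x)-Q^*(x,a)\ge\tfrac14L_Q\,g(x,a)\ \text{ for all }a,\qquad V^*(x)-Q^*(x,a)=H\ \text{ for }a\notin\mathcal C.\tag{6}$$

**Accurate choices are unstable.** Draw $x\sim\rho$ and an independent uniform $\xi\in\{0,1\}^{\mathcal C}$, and put $x'=(x-\xi)_+$. For a map $F$ from live states to $\mathcal A$, let $p_{\rm cut}=\Pr(F(x)\ne F(x'))$. We claim that
$$\mathbb E\,g(x,F(x'))\ge n\delta\Big(\frac1{14}-\frac{32H}{\varepsilon}\,p_{\rm cut}\Big).\tag{7}$$
The argument uses a discrete form of the isoperimetric inequality for the exponential law (cf. [14]).

Fix $a\in\mathcal C$, and write $F_a=\mathbf 1\{F=a\}$ and $\bar x=\mathbb Ex_a$. Let $\phi(j)$ be the value of $F_a$ at $x'$ with its $a$-th coordinate replaced by $j$. The random function $\phi$ is independent of $(x_a,\xi_a)$. Hence
$$\begin{aligned}
\mathbb E[F_a(x')(x_a-\bar x)]&=\mathbb E[(\phi(x'_a)-\phi(0))(x_a-\bar x)]\\
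&\le n\sum_{j=1}^n\Pr(x_a\ge j)\,\mathbb E|\phi(j)-\phi(j-1)|\\
&\le\frac n{1-q}\,\mathbb E|\phi(x_a)-\phi((x_a-1)_+)|\\
&\le\frac{2n}{1-q}\,\mathbb E|F_a(x')-F_a(x)|.
\end{aligned}$$
The third line uses $\Pr(x_a=j)\ge(1-q)\Pr(x_a\ge j)$. The fourth inserts $F_a(x)$ by the triangle inequality and averages over the two values of $\xi_a$. Summing over $a\in\mathcal C$ gives
$$\mathbb E\,x_{F(x')}\le\bar x+\frac{4n}{1-q}\,p_{\rm cut}.$$

A given coordinate is at most $n/2$ with probability at least $1-2^{-1/2}$. Independently, some other coordinate equals $n$ with probability $1-(1-1/|\mathcal C|)^{|\mathcal C|-1}\ge1/2$. Therefore
$$\mathbb E\max_b x_b-\bar x\ge\tfrac n4(1-2^{-1/2})\ge\tfrac n{14}.$$
Together with (5), this proves (7).

**The loss in one step.** Condition on the past, the seed, and the current state being live. The current state $x$ then has law $\rho$. Let $a$ be the joint action played, and let $p_{\rm mis}=\Pr(a\notin\mathcal C)$. In both parts of the theorem we find a map $F$ with
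$$p_{\rm cut}\le4p_{\rm mis},\qquad\Pr(a\ne F(x'))\le6p_{\rm mis}.\tag{8}$$

For (a), the attack draws $x'$ and shows each agent $x$ or $x'$ by an independent fair coin. Under our conditioning, agent $i$ applies a fixed map $F^i$ to its observation. Take $F=(F^i)_i$. By $(*)$, $p_{\rm cut}\le2p_{\rm mis}$. Also $a=F(x')$ whenever $F(x)=F(x')$. This gives (8).

For (b), let $F(x)$ list each agent's most likely action at $x$. An action of probability above $3/4$ at $x$ has probability above $1/2$ at $x'$, by smoothness. So if $F(x)\ne F(x')$, some agent has no action of probability above $3/4$ at $x$. In that case $\Pr(a\notin\mathcal C|x)\ge1/4$. Thus $p_{\rm cut}\le4p_{\rm mis}$.

Next let $a'$ be an independent copy of $a$ given $x$. Mixing their coordinates as in $(*)$ preserves the product law, and $F(x)$ is a most likely joint action. Therefore
$$\Pr(a\ne F(x)|x)\le\Pr(a\ne a'|x)\le2\Pr(a\notin\mathcal C|x).$$
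Averaging over $x$ and adding $p_{\rm cut}$ proves (8).

Combining (7), (8) and $H/\varepsilon\ge2$ gives
$$\mathbb E\,g(x,a)\ge n\delta\Big(\frac1{14}-\frac{131H}{\varepsilon}\,p_{\rm mis}\Big).$$
Put $\Delta=\varepsilon/4000$. Either $Hp_{\rm mis}\ge\Delta$, or $\mathbb Eg(x,a)\ge n\delta/28$. In both cases, (5) and (6) give $\mathbb E[V^*(x)-Q^*(x,a)]\ge\Delta$.

**Summing over time.** Let $J$ be the value of the resulting process. By (1),
$$1-J\ge\Delta(1-\gamma)\sum_t\gamma^t\Pr(s_t\ne\dagger)\ge\Delta J.$$
Hence $1-J\ge\Delta/(1+\Delta)\ge\varepsilon/4001$. ∎

### Proof of Lemma 4

We omit the index $t$. Order statistics of $K$-Lipschitz functions are $K$-Lipschitz. Thus $G$ is $2K$-Lipschitz and $\chi$ is $(1/\delta)$-Lipschitz.

If $f(s)=f(s')$, then $\|\pi^i(\cdot|s)-\pi^i(\cdot|s')\|_1\le2|\chi(s)-\chi(s')|\le2\|s-s'\|/\delta$. If $a=f(s)$ differs from $a'=f(s')$, then
$$G(s)+G(s')\le Q(s,a)-Q(s,a')+Q(s',a')-Q(s',a)\le2K\|s-s'\|.\tag{9}$$
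Comparing both action distributions with the uniform one bounds their distance by $2\chi(s)+2\chi(s')\le2\|s-s'\|/\delta$.

Now suppose $G(s)>4K\delta$ and $\|o-s\|\le\delta$. Then $f(o)=f(s)$ by (9), and $\chi(o)=1$. So under any attack, the team plays $f$ at every time before $\tau=\tau_{4K\delta}$. Rewards are nonnegative, and the normalized reward of $f$ from time $\tau$ onward is at most $\gamma^\tau$. The value bound follows. ∎

### Proof of Proposition 2

Let $Q_t(s,a)=Q^*(s,a)+\xi_{t,a}$, where the $\xi_{t,a}$ are independent exponential variables of mean $\lambda$. These scores are $L_Q$-Lipschitz. By (1), the expected loss of their greedy policy is at most $\mathbb E\max_a\xi_{0,a}\le2\lambda\log|\mathcal A|$.

For every real $z$, we have $\Pr(\xi_{t,a}>z+w)\ge e^{-w/\lambda}\Pr(\xi_{t,a}>z)$. Fix a state and condition on the other perturbations. The probability that $a$ wins by more than $w$ is then at least $e^{-w/\lambda}$ times the probability that it wins. Summing over $a$ gives $\Pr(G_t(s)\le w)\le w/\lambda$.

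Since $s_t$ is independent of $\xi_t$, it follows that $\mathbb E\gamma^{\tau_w}\le Hw/\lambda$. By Lemma 4, some realization of the perturbations gives
$$J^*-J_\delta\le2\lambda\log|\mathcal A|+4HL_Q\delta/\lambda.$$
Take $\lambda=\varepsilon/\log|\mathcal A|$. ∎

### Proof of Theorem 5

**The score.** Let $\Gamma=\sup_\pi\{J(\pi)+\lambda\Phi(\pi)\}$, so that $\Gamma\ge J^*$. Choose $\bar\pi$ within $\lambda\theta$ of the supremum, and let $h,D$ be as in Definition 3. Tildes will refer to the reward $\tilde r=r+\lambda h$. For every joint policy,
$$\tilde J(\pi)=J(\pi)+\lambda\Phi(\pi)-\lambda D(\pi).$$
By (P2), $\tilde J^*\ge\tilde J(\bar\pi)\ge\Gamma-2\lambda\theta$. Consequently, for every $\pi$,
$$\lambda D(\pi)\le\Gamma-\tilde J(\pi)\le\tilde J^*-\tilde J(\pi)+2\lambda\theta.\tag{10}$$

Take the score
$$Q(s,a)=\tilde Q^*(s,a)-\lambda h_2(s)=r(s,a)+\lambda h_1(s,a)+\gamma\int\tilde V^*\,dP(\cdot|s,a).$$
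It has the same maximizers and gaps as $\tilde Q^*$. Since $\operatorname{osc}\tilde V^*\le H(1+\lambda M)$, it is $K$-Lipschitz by (2). Its greedy policy $f$ is optimal for $\tilde r$. Thus $D(f)\le2\theta$ by (10), and
$$J(f)\ge\tilde J^*-\lambda R\ge J^*-\lambda(R+2\theta).$$

**Changing one decision.** Fix $w$, write $\tau=\tau_w$, and put
$$p={\Pr}_f(T=\tau)=(1-\gamma)\,\mathbb E_f\gamma^\tau.$$
Let $b(s)$ be the best action other than $f(s)$. A uniformly random subset of $\mathcal A$ contains $b(s)$ and omits $f(s)$ with probability $1/4$. Hence there is a fixed $\mathcal W\subseteq\mathcal A$ for which the event
$$E=\{T=\tau,\ f(X)\notin\mathcal W,\ b(X)\in\mathcal W\}$$
has probability $u\ge p/4$ under $f$. We may assume $u>0$.

Let $f'$ follow $f$, except that it plays $b(s_\tau)$ at time $\tau$ if $f(s_\tau)\notin\mathcal W$ and $b(s_\tau)\in\mathcal W$. This is a history-dependent joint policy. The states up to and including time $\tau$ have the same law under $f$ and $f'$. In particular, the law of $Y$ restricted to $E$ is the same measure, of mass $u$, under both policies.

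The changed decision has gap at most $w$. So (1) gives $\tilde J^*-\tilde J(f')\le wu$, and (10) gives $D(f')\le wu/\lambda+2\theta$.

**Detecting the change.** Consider the $\eta$-mixture of $\pi_0=f$ and $\pi_1=f'$. By (P3),
$$\max\{I(B;U|Y),I(B;X|Y)\}\le\iota:=\eta wu/\lambda+2\theta.$$
Let $\beta=\Pr(B=1|Y)$. Take $Z\in\{U,X\}$ and a $\{0,1\}$-valued function $\phi$. Then
$$\begin{aligned}
\big|\mathbb E[(B-\beta)\phi(Z)]\big|&=\big|\mathbb E\big[B\big(\phi(Z)-\mathbb E[\phi(Z)|Y]\big)\big]\big|\\
&\le\eta\,\mathbb E\big[\operatorname{TV}(P_{Z|Y,B=1},P_{Z|Y})\,\big|\,B=1\big]\\
&\le\eta\sqrt{\iota/(2\eta)}.
\end{aligned}\tag{11}$$
The last step uses the inequalities of Pinsker and Jensen, together with
$$\eta\,\mathbb E\big[\operatorname{KL}(P_{Z|Y,B=1}\|P_{Z|Y})\,\big|\,B=1\big]\le I(B;Z|Y).$$

By construction,
$$\mathbf 1_{\mathcal W}(U)-\mathbf 1_{\mathcal W}(f(X))=B\,\mathbf 1_E.\tag{12}$$
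Because the law of $Y$ on $E$ does not depend on $B$,
$$\mathbb E[\beta B\mathbf 1_E]=\eta\,\mathbb E[\beta\mathbf 1_E]\le\eta\,\mathbb E\beta=\eta^2.$$
Multiply (12) by $B-\beta$, take expectations, and apply (11) to both terms on the left. This gives
$$\eta u-\eta^2\le2\eta\sqrt{\iota/(2\eta)}.$$
With $\eta=u/2$, we obtain
$$\frac{u^2}4\le\frac{2wu}\lambda+\frac{8\theta}u.$$
One of the two terms on the right is at least $u^2/8$. Hence $u\le16w/\lambda$ or $u\le4\theta^{1/3}$. Since $\mathbb E_f\gamma^\tau=Hp\le4Hu$, the theorem follows. ∎

### Proof of Lemma 6

Clearly $0\le\Phi\le\log|\mathcal A|$. Given $\bar\pi$, set
$$\sigma(a|y)=e^{-\theta}\,{\Pr}_{\bar\pi}(U=a|Y=y)+\frac{1-e^{-\theta}}{|\mathcal A|},\qquad h(s,a)=\int\log\big(|\mathcal A|\sigma(a|y)\big)\,\Lambda(dy|s),$$
using any everywhere-defined Borel version of the conditional law. Take $h_1=h$ and $h_2=0$.

The integrand lies in $[\log(\theta/2),\log|\mathcal A|]$. Since $\Lambda$ is a product of $|\mathcal A|$ kernels, $\|\Lambda(\cdot|s)-\Lambda(\cdot|s')\|_1\le|\mathcal A|L_P\|s-s'\|$. These two facts give (P1).

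Under every policy, $Y$ and $U$ are independent given $X$. Thus $\mathbb E_\pi h(X,U)=\mathbb E_\pi\log(|\mathcal A|\sigma(U|Y))$, and
$$D(\pi)=\mathbb E_\pi\operatorname{KL}\big(P^\pi_{U|Y}\,\|\,\sigma(\cdot|Y)\big)\ge0.$$
As $\sigma\ge e^{-\theta}P^{\bar\pi}_{U|Y}$, we have $D(\bar\pi)\le\theta$. This is (P2).

In an $\eta$-mixture,
$$(1-\eta)D(\pi_0)+\eta D(\pi_1)=I(B;U|Y)+\mathbb E\operatorname{KL}\big(P_{U|Y}\|\sigma(\cdot|Y)\big)\ge I(B;U|Y).$$
It remains to show that $I(B;X|Y)\le I(B;U|Y)$.

Using a fresh coin, let $X'=Y_U$ with probability $\gamma$, and otherwise draw $X'$ from $\rho$. Under any joint policy, the law of $X$ satisfies
$$P_X=(1-\gamma)\rho+\gamma\,\mathbb E[P(\cdot|X,U)].$$
Hence $(B,X')$ and $(B,X)$ have the same law. The variable $X'$ is generated from $(Y,U)$ without using $B$, and $Y$ is independent of $B$ given $X$. Data processing therefore gives
$$I(B;X,Y)=I(B;X)=I(B;X')\le I(B;U,Y).$$
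Subtracting $I(B;Y)$ proves (P3). ∎

### Proof of Lemma 7

Use a constant label. Let $\mu_t^\pi$ be the law of $s_t$ under $\pi$. Let $\nu_t$ be its law under uniformly random actions, and put $\nu=(1-\gamma)\sum_t\gamma^t\nu_t$. Induction on $t$ gives $\mu_t^\pi\le|\mathcal A|^t\nu_t$. By joint convexity of relative entropy,
$$\operatorname{KL}(P_X^\pi\|\nu)\le\mathbb E[T]\log|\mathcal A|=(H-1)\log|\mathcal A|.$$
Therefore
$$\Phi(\pi)=\operatorname{KL}(P_U^\pi\|\mathrm{Unif})+\operatorname{KL}(P_X^\pi\|\nu)$$
takes values in $[0,R]$.

Given $\bar\pi$, put $k=\lceil2H\log(6R/\theta)\rceil$ and
$$\mu=(1-\gamma)\Big(\sum_{t<k}\gamma^t\mu_t^{\bar\pi}+\sum_{t\ge k}\gamma^t\nu_t\Big).$$
Then $\mu\le|\mathcal A|^k\nu$. Using joint convexity again, along with $\gamma\le e^{-1/H}$ and $1+z\le2e^{z/2}$,
$$\operatorname{KL}(P_X^{\bar\pi}\|\mu)\le\mathbb E[T\mathbf 1_{T\ge k}]\log|\mathcal A|\le\gamma^k(k+H)\log|\mathcal A|\le2Re^{-k/(2H)}\le\theta/3.$$

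With $\zeta=e^{-\theta/3}$, define
$$\sigma=\zeta P_U^{\bar\pi}+(1-\zeta)\mathrm{Unif},\qquad\psi=\zeta\frac{d\mu}{d\nu}+1-\zeta.$$
Choose a version of $\psi$ with values in $[\theta/6,|\mathcal A|^k]$. Take $h_1(s,a)=\log(|\mathcal A|\sigma(a))$ and $h_2=\log\psi$. Then (P1) holds with $\ell=0$ and
$$M=(k+1)\log|\mathcal A|+2\log(6/\theta)\le CR\log(R/\theta).$$

Both $\sigma$ and $\psi\nu$ are probability measures, and
$$D(\pi)=\operatorname{KL}(P_U^\pi\|\sigma)+\operatorname{KL}(P_X^\pi\|\psi\nu).$$
Thus $D\ge0$ and $D(\bar\pi)\le\theta/3+2\theta/3$, which is (P2). Averaging each divergence over $B$, as in Lemma 6, gives
$$(1-\eta)D(\pi_0)+\eta D(\pi_1)\ge I(B;U)+I(B;X).$$
This proves (P3). ∎

### Proof of Theorem 3

Take $\theta=(\varepsilon/H)^3\le1/8$ and either of the two potentials. In both cases $R\ge\log4$. Apply Theorem 5 with $\lambda=\sqrt{HL_Q\delta/R}$ and $w=4K\delta$, and let $\pi$ be the stationary policy (4). By Lemma 4, it is $(2/\delta)$-smooth and
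$$\begin{aligned}
J^*-J_\delta(\pi)&\le2\lambda R+256HK\delta/\lambda+16\varepsilon\\
&\le C\Big(\sqrt{HL_Q\delta R}+H\delta(\ell+L_QM)\Big).
\end{aligned}\tag{13}$$

For the potential of Lemma 6, $R=\log|\mathcal A|$ and $M\le C\log|\mathcal A|\log(H/\varepsilon)$. Also $\ell\le2ML_Q|\mathcal A|/H$, since $\gamma\ge1/2$. Substituting in (13) gives
$$J^*-J_\delta(\pi)\le C\varepsilon+C\varepsilon^2\Big(1+\frac{|\mathcal A|}H\Big)\log\frac H\varepsilon,$$
which is the first bound.

For the potential of Lemma 7, $R=H\log|\mathcal A|>e$. Put $z=\varepsilon\sqrt H$. We may assume $z\sqrt{\log R}\le1$, since otherwise the second bound is trivial. Now (13) gives a loss of at most $C(z+z^2\log(R/\varepsilon))$. Since $\log(R/\varepsilon)\le\frac32\log R+1/z$,
$$J^*-J_\delta(\pi)\le C(z+z^2\log R)\le2Cz\sqrt{\log R}.$$
This is the second bound. Choosing the better of the two policies completes the proof. ∎
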